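# The Cost of Batching Microarrays When Learning Dynamic Bayesian Networks from Long Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that samples from a time series of length $L$ have been stored, and that microarrays are run on selected samples in $R$ successive batches. For deterministic Boolean dynamic Bayesian networks (DBNs) with a fixed bound $k\ge2$ on the number of parents, observed without noise, we show that recovering the whole series takes
$$L^{1/(\log_2R\,\pm\,O(1))}$$
microarrays in the worst case, for fixed $R$ and up to a factor polynomial in the number of genes. The lower bound is unconditional and holds even when the graph is known. If one-way functions exist, the same bounds govern polynomial-time prediction of the last slice alone. Under that assumption, stochastic networks force an exponent of at least $1/2$ on polynomial-time learners, however many batches are allowed. Throughout, the learner chooses time points but not starting states.

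**Keywords:** dynamic Bayesian networks, experimental design, rounds of adaptivity, PAC-learnability, time series data

## 1 Introduction

Page and Ong (2004) asked how a fixed number of microarrays should be spent when the goal is to learn a DBN. They proved that Boolean networks with $k$ parents per variable are PAC-learnable from two-slice series. They also proved that a polynomially long prefix of a single series need not determine the next slice. They advised keeping series short, while allowing that active learning might make long series worthwhile.

Their positive result concerns the first transition after a stimulus. It gives no guarantee for states that arise only later. To extend it to a response lasting $L$ steps, one can measure every slice, at a cost linear in $L$. This paper determines how far that cost can be reduced by choosing which slices to measure. Samples can be frozen and assayed later, so the choice can depend on earlier results (Singh et al., 2005). Each return to the laboratory takes time, however, so we count batches as well as microarrays.

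With unlimited batches, known methods apply. One simulates the series and measures a step only when the hypotheses consistent with the data disagree about it (Cohn et al., 1994; Li et al., 2008). For $n$ variables this uses $O(n^{k+1})$ microarrays regardless of $L$, but may use about as many batches. In related settings, Raman et al. (2024) bound the mistakes made along a fully observed trajectory, and Tu et al. (2022) compare many trajectories with few. Joshi et al. (2025) show that learning an iterated map can be computationally easy from all intermediate outputs and hard from the final one. Singh et al. (2005) and Huynh and van der Schaar (2026) give methods for selecting time points on continuous trajectories. We know of no earlier bounds relating batches to measurements for Boolean networks. Our results give three lessons.

First, additional batches help very slowly. Let $\alpha(R)$ be the optimal exponent of $L$ for recovering a deterministic series in $R$ batches, ignoring factors polynomial in $n$. We prove
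$$\frac1{\lfloor\log_2R\rfloor+1}\le\alpha(R)\le\frac1{\lfloor\log_2R\rfloor-3},$$
where the upper bound requires $R\ge16$. By comparison, searching a sorted list in $R$ rounds has exponent $1/R$. The logarithm arises because a rare episode is found by simulating across the ordinary episodes, which must therefore be learned first. Once found, the rare episode is a new problem of the same size as an ordinary one. Multiplying the length by the budget thus doubles the number of batches.

Second, if one-way functions exist, an efficient learner faces the same bounds when it only has to predict the last slice from the first. Two slices per series carry enough information for that task, but cannot be exploited in polynomial time.

Third, under the same assumption, the savings are much smaller for stochastic networks. No number of batches brings the exponent of an efficient learner below $1/2$.

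These are worst-case statements about an idealized experiment. Section 4 discusses their limits.

## 2 Definitions and Terminology

Fix $k\ge2$. Logarithms are base two unless written $\ln$. A *deterministic $k$-parent DBN* is a map $F=(f_1,\dots,f_n)$ from $\{0,1\}^n$ to itself in which each $f_i$ depends on at most $k$ variables. A *series of length $L$* consists of slices $x_0,\dots,x_L$ with $x_{t+1}=F(x_t)$. The pair $(x_t,x_{t+1})$ is *step $t$*. In a *stochastic* DBN, the variables of the next slice are drawn independently given their parents.

**Definition 2.1.** *An* $R$-batch algorithm *is a randomized algorithm with access to stored series of length $L$, all generated by one unknown network. A request names a series and a time, returns that slice, and costs one microarray. Requests are submitted in at most $R$ batches. Each batch may depend on the answers to earlier batches.*

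Budgets are strict: an algorithm is stopped if it would exceed them.

**Definition 2.2.** *The exponent $\alpha(R)$ is the infimum of those $\alpha$ for which, for some constant $c$, an $R$-batch algorithm with budget $n^cL^\alpha$ outputs all slices of a single stored series with probability at least $2/3$. This must hold for all $n\ge k$, all $L$, all deterministic $k$-parent targets and all starting slices.*

Our examples are described by circuits that update a state. Any circuit can be rewritten, with constant-factor overhead, using copy gates, two-input AND and XOR gates, and a state bit that always equals 1. All these gates output 0 on zero inputs.

Such a circuit, with $Z$ wires and depth less than $w$, becomes a 2-parent DBN on at most $wZ$ variables as follows. Layer $i$, for $0\le i<w$, contains all wires of depth at most $i$. For $i>0$, the wires of depth $i$ are computed from layer $i-1$ and the others are copied from it. Layer 0 copies the new state from layer $w-1$. Start with the initial state in layer 0 and zeros elsewhere. At time $aw+i$, layer $i$ displays evaluation number $a$ of the circuit, and every other layer is zero. We call this evaluation *tick $a$*.

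A *module* is a subcircuit with an enabling wire $e$. Its inputs are first ANDed with $e$, and it uses $e$ in place of the constant 1. It may hold *secret bits*, each implemented by a gate that either copies $e$ or outputs 0. A disabled module is zero throughout. Hence **a slice is determined by the time, the state at the start of its tick, and the secrets of the enabled modules.** The graph does not depend on the secrets.

## 3 Results

### 3.1 Boolean DBN from $R$ batches: an algorithm

The algorithm solves a random sample of subproblems and then solves the few that remain troublesome. This device is due to Clarkson (1995). Here, testing each remaining subproblem would itself cost a microarray, so we locate the troublesome ones by a search that simulates across the others.

**Theorem 3.1.** *Let $R\ge16$, $H=\lfloor\log R\rfloor-3$ and $0<\delta<1$. Given $m$ stored series of a deterministic $k$-parent DBN, an $R$-batch algorithm using*
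$$O\!\left(R\,\bigl(n^{k+1}\log(nR/\delta)+m\bigr)\,L^{1/H}\right)$$
*microarrays outputs, with probability at least $1-\delta$, their starting slices and a $k$-parent DBN that reproduces all $m$ series. Its running time is polynomial in $n,m,L,R$ and $\log(1/\delta)$.*

*Proof.* A *candidate* is a pair $(i,f)$, where $f$ is a Boolean function of at most $k$ variables. There are at most $P=n\binom nk2^{2^k}$ candidates. A candidate *errs* on a step $(x,x')$ if $f(x)\ne x'_i$. It is *refuted* once it errs on a measured step.

Call a step *open* if an unrefuted candidate errs on it, and *closed* otherwise. An interval of steps is open if it contains an open step. Closed steps stay closed.

The true candidates are never refuted. So a step is open exactly when two unrefuted candidates for the same variable disagree on its first slice. If it is closed, their common predictions give its second slice. Given the first slice of an interval, we can therefore decide by simulation whether the interval is open.

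Set
$$\mu=\lceil\ln(PR/\delta)\rceil,\quad \Lambda=\max(P\mu,m),\quad g=\lceil(\log L)/H\rceil+1,\quad G=2^g,\quad s=\Lambda G.$$
Let $\ell_0=1$, and for $1\le h\le H$ set
$$q_h=h(h+1)-2,\qquad W_h=2^{\lceil g/(h(h+1))\rceil},\qquad B_h=G/W_h,\qquad \ell_h=B_h\ell_{h-1}.$$
Then $B_h\le W_h^{q_h+1}$. Since $\sum_{h\le H}1/(h(h+1))<1$, we also have $G\ell_H\ge2^{H(g-1)}\ge L$. The $m$ series are thus covered by at most $s$ disjoint intervals of length $\ell_H$. Steps beyond the end of a series count as closed and are never measured.

We define a procedure $\mathrm{Close}(h)$ that closes any given family of at most $s$ disjoint intervals of length $\ell_h$. For $h=0$, it measures both slices of every given step in one batch. For $h\ge1$, it divides each interval into $B_h$ *pieces* of length $\ell_{h-1}$ and proceeds in three stages.

1. Draw $s$ pieces uniformly with replacement, and apply $\mathrm{Close}(h-1)$ to those drawn. Add the first slices of the given intervals to the first batch of this call.
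2. Discard the given intervals that are now closed. Then repeat the following $q_h$ times. Cut each remaining interval into $W_h$ equal parts, or into its pieces if it has fewer than $W_h$. Measure the first slices of all parts in one batch, and discard the closed parts.
3. Apply $\mathrm{Close}(h-1)$ to all pieces of the remaining intervals.

The algorithm gives up if more than $\Lambda B_h$ intervals remain after any discarding. Otherwise, each batch of stage 2 has at most $\Lambda B_hW_h=s$ requests. After stage 2, each remaining interval has at most $W_h$ pieces, so stage 3 receives at most $s$ pieces. By induction, a call that does not give up closes its intervals.

We next bound the probability of giving up. A call has at most $sB_h$ pieces. A candidate that errs in more than $\mu B_h$ of them escapes the sample with probability at most $e^{-\mu}\le\delta/(PR)$. If no such candidate escapes, stage 1 refutes them all. At most $P\mu B_h\le\Lambda B_h$ pieces are then open. The intervals retained in stage 2 are disjoint and each contains an open piece, so the limit is respected. There are fewer than $R$ calls with $h\ge1$, so the total failure probability is at most $\delta$.

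The number of batches used by $\mathrm{Close}(h)$ is at most $T_h$, where $T_0=1$ and $T_h=2T_{h-1}+q_h$. Hence
$$T_H\le2^H\Bigl(1+\sum_{h\ge1}q_h2^{-h}\Bigr)=7\cdot2^H\le R.$$
The number of microarrays is at most $3sR\le12R\Lambda L^{1/H}$.

After $\mathrm{Close}(H)$, the starting slices have been measured and every step is closed. Any choice of one unrefuted candidate per variable therefore reproduces the series. The computation consists of sampling and polynomially many candidate evaluations. □

There are at most $P^n$ networks. By the Occam bound (Blumer et al., 1987), it suffices to apply Theorem 3.1 to
$$m=O\bigl((n\log n+\log(1/\delta))/\epsilon\bigr)$$
series with independent starts from a distribution $D$. With probability at least $1-2\delta$, the resulting network predicts the *entire* series from a fresh start, except on starts of total probability at most $\epsilon$.

### 3.2 Boolean DBN from $R$ batches: a lower bound

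The two recursive calls in Theorem 3.1 might seem wasteful. We now show that the doubling is necessary, even for deciding whether one gene is ever expressed. Coupling an algorithm to an experiment that reveals one secret per round is a standard method (see Nemirovski, 1994). The new ingredient is a network that chains $2^j-1$ secrets, each with about $M$ possible values, within only $M^j$ ticks.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $R\ge1$, $L\ge2$, $j=\lfloor\log R\rfloor+1$ and $n\ge CR\log^2L$. Suppose that an $R$-batch algorithm decides with probability at least $2/3$, for every deterministic 2-parent DBN and start, whether a specified variable equals 1 in some slice $0,\dots,L$. Then its budget is at least*
$$\frac1{Cj}\left(\frac L{\log L}\right)^{1/j}.$$
*This holds even if the algorithm is told the graph and the start.*

*Proof.* Let $w=C_0\lceil\log L\rceil$, with $C_0$ from Lemma 3.3 below. If $L<2^jw$, the claimed bound is at most 1 for large $C$, and at least one microarray is clearly needed. Otherwise, let $M\ge2$ be the largest power of two with $wM^j\le L$.

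Use the networks of Lemma 3.3, padded with constant variables. They fit within $n$ variables because $2^j\le2R$. Also $R\le Q=2^j-1$. Choose $\sigma_1,\dots,\sigma_Q$ and $\beta$ independently and uniformly. By part (a) of the lemma, the algorithm must determine $\beta$.

Consider an imaginary run in which each request for time $t$ in batch $r$ receives the answer $A_r(t;\sigma_1,\dots,\sigma_r)$. Its output is independent of $\beta$, so it is correct with probability at most $1/2$.

In this run, the requests of batch $r$ depend only on the algorithm's coins and $\sigma_1,\dots,\sigma_{r-1}$. By part (b), each fails to be $r$-safe with conditional probability at most $2j/(M-1)$. If every request is safe for its batch, part (c) shows that the real run with the same coins is identical. A budget $N$ must therefore satisfy
$$\frac23\le\frac12+\frac{2jN}{M-1}.$$
Hence $N\ge(M-1)/(12j)\ge(L/w)^{1/j}/(48j)$. □

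**Lemma 3.3.** *There is an integer constant $C_0$ such that the following holds. Let $j\ge1$, let $Q=2^j-1$, let $M\ge2$ be a power of two, and let $w\ge C_0j\log M$ be an integer. There are deterministic 2-parent DBNs on $O(2^jw^2)$ variables, indexed by $\sigma\in\{1,\dots,M-1\}^Q$ and $\beta\in\{0,1\}$, with a common graph and start. For each $1\le r\le Q$ there is a set of* $r$-safe *times, depending on $\sigma$, such that:*

*(a) A specified variable equals 1 at some time at most $wM^j$ if $\beta=1$, and never equals 1 if $\beta=0$.*

*(b) For fixed $t$ and $\sigma_1,\dots,\sigma_{r-1}$, and independent uniform $\sigma_r,\dots,\sigma_Q$, time $t$ fails to be $r$-safe with probability at most $2j/(M-1)$.*

*(c) There is a function $A_r$ such that $x_t=A_r(t;\sigma_1,\dots,\sigma_r)$ whenever $t$ is $r$-safe.*

*Proof.* **The schedule.** Take a complete binary tree with leaves $0,\dots,Q$ from left to right. Give each internal vertex the number of the leftmost leaf of its right subtree. The internal vertices are then numbered $1,\dots,Q$. The left subtree of vertex $v$ has rightmost leaf $v-1$, and its internal vertices have numbers below $v$. The root has depth 1.

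Write a tick $a$, modulo $M^j$, in base $M$ as $a_1\cdots a_j$, most significant digit first. The *route* of $a$ starts at the root. At a vertex $v$ of depth $d$, it turns right if $a_d=\sigma_v$ and left otherwise. A *$d$-block* is a maximal run of ticks with the same first $d$ digits. We use two facts.

1. For $r\ge1$, a route ends at a leaf numbered at least $r$ exactly when it turns right at some vertex numbered at least $r$. Indeed, a right turn at $v$ leads to leaves at least $v$, and the last right turn toward a leaf $i>0$ is at vertex $i$.
2. The ticks of a $d$-block share their first $d$ turns, and every leaf below those turns is reached during the block. Indeed, at each later vertex $v$, digit 0 turns left and digit $\sigma_v$ turns right.

**The network.** Besides the constant bit, the state consists of a clock $a$, route bits $b_1,\dots,b_j$ and flags $p_1,\dots,p_j$, all initially zero. There is one module for each leaf. Module $i<Q$ holds the secret $\sigma_{i+1}$. Module $Q$ holds $\beta$, and the gate for this bit is the specified variable. A tick performs three operations in order.

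- Enable only the module $i$ whose binary expansion is $b_1\cdots b_j$.
- If $i<Q$, let $d$ be the depth of vertex $i+1$. The module tests whether $a_d=\sigma_{i+1}-1$. If so, $p_d$ is set to 1.
- Increment the clock modulo $M^j$. For every $d$ for which a $d$-block has just ended, copy $p_d$ into $b_d$ and clear $p_d$.

This circuit has size $O(2^jj\log M)$ and depth $O(j\log M)$. Section 2 converts it into a network of the stated size.

We claim that at the start of each tick, $b$ spells its route, with 1 for right. We also claim that, if $v$ is the depth-$d$ vertex of that route, then $p_d=1$ exactly when $a_d=\sigma_v-1$ and an earlier tick of the current $d$-block reached leaf $v-1$.

Both claims hold initially. Suppose that they have held so far. Within a $d$-block through $v$, only module $v-1$ can set $p_d$. If $a_d=\sigma_v-1$, the block turns left at $v$, so by fact 2 that module runs. Thus $p_d=1$ at the end of the block exactly when $a_d=\sigma_v-1$. If $a_d<M-1$, this is the correct turn at $v$ for the next block. If $a_d=M-1$, the flag is 0, which is correct because the next digit is 0. The claims follow by induction.

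Leaf $Q$ is reached exactly once in the first $M^j$ ticks, which proves (a).

**Safe times.** Call a tick, and each time within it, *$r$-safe* if
$$a_d\notin\{\sigma_v-1,\sigma_v\}$$
at every vertex $v\ge r$ on its route, where $d$ is the depth of $v$. Define the *$r$-truncated route* by always turning left at vertices $v\ge r$ and following the usual rule elsewhere. It depends only on $a$ and $\sigma_1,\dots,\sigma_{r-1}$.

The two routes agree up to the first violation of the displayed condition, so safety can be checked along the truncated route. That route has $j$ internal vertices, and each excludes at most two values of its secret. This proves (b).

At an $r$-safe tick, $b$ is the truncated route, and the flags at vertices $v\ge r$ are zero. The flag at a vertex $v<r$ depends only on $a$, on $\sigma_v$ and on secrets in the left subtree of $v$. Hence the state is a function of $a$ and $\sigma_1,\dots,\sigma_{r-1}$. By fact 1, the enabled module has number at most $r-1$, so its secret is among $\sigma_1,\dots,\sigma_r$. This proves (c). □

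**Corollary 3.4.** *For all $R\ge1$, $\alpha(R)\ge1/(\lfloor\log R\rfloor+1)$. For $R\ge16$, $\alpha(R)\le1/(\lfloor\log R\rfloor-3)$.*

*Proof.* Apply Theorem 3.2 with $n=\lceil CR\log^2L\rceil$ and let $L\to\infty$. For the upper bound, apply Theorem 3.1 with $m=1$ and $\delta=1/3$. □

Theorem 3.2 also permits $R$ to grow. For $L=2^{\lfloor\log^3n\rfloor}$, even $n/(C\log^6n)$ batches require $n^{\Omega(\log n)}$ microarrays.

### 3.3 Boolean DBN when only the last slice matters

The event hidden in Theorem 3.2 leaves no lasting trace. One might hope to do better when only the outcome of the response is wanted.

**Definition 3.5.** *An algorithm* predicts the last slice *if, for every deterministic $k$-parent target and every distribution $D$, given stored series with independent starts from $D$, it outputs with probability at least $3/4$ a circuit that maps $x_0$ to $x_L$ with probability at least $3/4$ over $x_0\sim D$. It is* efficient *if its running time is polynomial in $n$ and $L$.*

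Without efficiency, one batch of $O(n\log n)$ microarrays suffices. Measure slices $0$ and $L$ of that many series, find a consistent network by exhaustive search, and apply the Occam bound. For $R\ge16$, Theorem 3.1 gives an efficient algorithm with exponent $1/(\lfloor\log R\rfloor-3)$.

For the lower bound we use the following result (Goldreich et al., 1986; Håstad et al., 1999). If one-way functions exist, there is a polynomial-time computable family $f_\kappa:\{0,1\}^{2\lambda}\to\{0,1\}$, with keys $\kappa\in\{0,1\}^\lambda$, such that every polynomial-time oracle algorithm has negligible advantage in distinguishing $f_\kappa$, for random $\kappa$, from a random function. The use of such families against learners goes back to Valiant (1984).

**Theorem 3.6.** *Assume that one-way functions exist. Fix $R\ge1$, $c$ and $0\le\alpha<1/(\lfloor\log R\rfloor+1)$. No efficient $R$-batch algorithm predicts the last slice of 2-parent DBNs with budget $N=n^cL^\alpha$.*

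*Proof.* Let $j=\lfloor\log R\rfloor+1$. Extend the state in Lemma 3.3 by an unchanging string $u\in\{0,1\}^\lambda$ and a bit $z$, initially zero. Under $D$, the string $u$ is uniform. Give each module $i$ an independent random key $\kappa_i$. When enabled at tick $a$, it adds $f_{\kappa_i}(u,a)$ to $z$ modulo 2, with $a$ padded to $\lambda$ bits. Choose $\sigma$ uniformly and set $\beta=0$.

Let $M$ be the least power of two that is at least $\lambda^K$, and let $L=wM^j$. For large $\lambda$ the clock has at most $\lambda$ bits, so $n$ and $w$ are bounded by polynomials in $\lambda$ that do not depend on $K$. Since $j\alpha<1$, a large constant $K$ gives $N=o(M)$. The whole experiment takes time polynomial in $\lambda$.

Call a request in batch $s$ *bad* if it is not $s$-safe. Let $E_r$ be the event that the first bad request occurs in batch $r$. We show that
$$\Pr[E_r]\le\frac{2jN}{M-1}+o(1).\tag{1}$$

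Run the algorithm until it submits batch $r$, stopping earlier at any bad request. Every answered request is $r$-safe and displays a module numbered at most $r-2$. The experiment can therefore be simulated with only oracle access to $f_{\kappa_{r-1}}$. Replacing that function by a random function $\Phi$ changes $\Pr[E_r]$ negligibly. Make this replacement.

Now define a *truncated experiment*, in which the contribution to $z$ at each tick comes from the leaf of its $r$-truncated route. Leaf $r-1$ uses a random function $\Phi'$. The rest of the state is computed as in the proof of Lemma 3.3(c), and the experiment stops if it would have to display module $r-1$. It makes no use of $\sigma_r,\dots,\sigma_Q$. We couple the two experiments so that $z$ agrees at the start of every $r$-safe tick.

Fix $\sigma$ and the keys. The routes differ only on *exceptional blocks*. These are the $d$-blocks whose first right turn at a vertex $v\ge r$ occurs at depth $d$, and they are disjoint. Let $I$ be such a block, and let $I^-$ be the preceding $d$-block, whose digit is $\sigma_v-1$.

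By fact 1, the leftmost leaf below $v$ is at most $r-1$. Also $v-1\ge r-1$. So leaf $r-1$ lies in the left subtree of $v$, and by fact 2 some tick $a_I\in I^-$ reaches it. By fact 1, this tick lies in no exceptional block.

Start with $\Phi'=\Phi$. For each $u$ and each exceptional block $I$, add to $\Phi'(u,a_I)$ the difference between the total contributions of $I$ in the two experiments. These corrections depend on $\Phi$ only through its values inside exceptional blocks, which are left unchanged. Hence $\Phi\mapsto\Phi'$ is a bijection, and $\Phi'$ is uniform and independent of $\sigma$ and the keys.

The interval $I^-\cup I$ contains no $r$-safe tick. A safe tick therefore comes either before both $a_I$ and $I$, or after both. In either case their net effect on $z$ is the same in the two experiments.

On $E_r$, the truncated experiment thus gives the same answers and receives the same batch $r$. In that experiment, batch $r$ is independent of $\sigma_r,\dots,\sigma_Q$. Lemma 3.3(b) gives (1). Summing over $r\le R$, a bad request occurs with probability $o(1)$.

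If there is no bad request, module $Q$ is never displayed, since $R\le Q$. Training, stopped at any bad request, and testing on a fresh string $u^*$ then need only oracle access to $f_{\kappa_Q}$. Replace this function by a random one. Except with negligible probability, $u^*$ differs from the strings of all measured series. Module $Q$ runs exactly once in the test series, so its final bit $z$ is uniform and independent of the prediction.

The algorithm's overall success probability is therefore at most $1/2+o(1)$. Definition 3.5 requires at least $9/16$. □

### 3.4 Stochastic Boolean DBN from unlimited batches

For a stochastic network and a specified variable, let $p(x)$ be the probability that the variable equals 1 in slice $L$, given $x_0=x$. Following Kearns and Schapire (1994), a function $h$ is an *$(\epsilon,\gamma)$-good model* of $p$ if $\Pr_{x\sim D}[|h(x)-p(x)|>\gamma]\le\epsilon$.

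**Theorem 3.7.** *Assume that one-way functions exist, and fix $c$ and $0\le\alpha<1/2$. No efficient algorithm with budget $N=n^cL^\alpha$, using any number of batches, outputs with probability at least $3/4$ a circuit computing a $(1/4,1/4)$-good model of $p$ for every stochastic 2-parent DBN and every $D$.*

*Proof.* Use $T=\lambda^K$ ticks, and let $L=wT$ and $\rho=4/\sqrt T$. The state contains an unchanging uniform string $u\in\{0,1\}^{2\lambda}$, a counter that starts at zero, and a bit indicating whether the counter exceeds $T/2$. This bit is the specified variable.

At each tick, a *trigger* fires with probability $\rho$. If it fires, a module computes $f_\kappa(u)$ and adds it to the counter. Otherwise a fair coin is added. The trigger and the coin are stochastic gates whose parent is the constant wire and which output 0 when that parent is 0. The layering of Section 2 still applies, and a slice now also depends on the two random bits of its own tick. As before, a large constant $K$ gives $\rho N=o(1)$.

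The increments equal $f_\kappa(u)$ independently with probability $(1+\rho)/2$. By Hoeffding's inequality, $p$ is within $e^{-8}$ of $f_\kappa(u)$. Rounding the learned model would thus predict $f_\kappa$ on a fresh string with overall probability at least $9/16$.

Condition on the key, all strings $u$ and all increments. The random bits of different ticks remain independent, and each trigger has conditional probability at most
$$\frac{\rho}{(1+\rho)/2}\le2\rho.$$
Under this conditioning, a slice gives no information about the trigger of any other tick. However requests are chosen, the probability that any displays the enabled module is at most $2\rho N=o(1)$.

Until that happens, the experiment can be simulated by querying $f_\kappa$ once for each measured series. We obtain an efficient oracle algorithm that predicts $f_\kappa$ at a fresh point with probability $9/16-o(1)$. For a random function that probability is at most $1/2+o(1)$, a contradiction. □

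## 4 Lessons and Limitations

For deterministic networks, a long stored series can be recovered from a vanishing fraction of its slices as $L$ grows. The price is paid in batches. Reaching exponent $1/j$ takes $\Theta(2^j)$ of them, and knowing the graph does not remove this requirement. If one-way functions exist, neither does restricting an efficient learner's goal to the final outcome.

The lower bounds depend on the learner being unable to prepare arbitrary states. A deterministic network with boundedly many parents can be identified from $O(\log n)$ transitions with uniformly random starts (Akutsu et al., 1999). Our results concern experiments in which late states are available only by letting the system reach them. The hard networks are artificial, and we make no claim that regulatory pathways resemble them.

The upper bound assumes exact measurements and no hidden variables. Its factor $n^{k+1}$ makes it useful only for very long series, unless background knowledge reduces the list of candidates.

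Two quantitative questions remain. For $R\ge16$ we have determined $1/\alpha(R)$ only to within an additive 4. For stochastic networks we have proved only a lower bound, and we do not know whether an efficient learner can attain exponent $1/2$.

## References

Akutsu, T., Miyano, S., & Kuhara, S. (1999). Identification of genetic networks from a small number of gene expression patterns under the Boolean network model. *Pacific Symposium on Biocomputing, 4*, 17–28.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters, 24*, 377–380.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM, 42*, 488–499.

Cohn, D., Atlas, L., & Ladner, R. (1994). Improving generalization with active learning. *Machine Learning, 15*, 201–221.

Goldreich, O., Goldwasser, S., & Micali, S. (1986). How to construct random functions. *Journal of the ACM, 33*, 792–807.

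Håstad, J., Impagliazzo, R., Levin, L. A., & Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing, 28*, 1364–1396.

Huynh, N., & van der Schaar, M. (2026). Active timepoint selection for learning measure-valued trajectories. arXiv:2605.30625.

Joshi, N., Vardi, G., Block, A., Goel, S., Li, Z., Misiakiewicz, T., & Srebro, N. (2025). A theory of learning with autoregressive chain of thought. *Conference on Learning Theory*.

Kearns, M. J., & Schapire, R. E. (1994). Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences, 48*, 464–497.

Li, L., Littman, M. L., & Walsh, T. J. (2008). Knows what it knows: A framework for self-aware learning. *International Conference on Machine Learning*.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity, 10*, 451–463.

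Page, D., & Ong, I. M. (2004). *Learnability of dynamic Bayesian networks from time series microarray data* (Technical Report 1514). Computer Sciences Department, University of Wisconsin–Madison.

Raman, V., Subedi, U., & Tewari, A. (2024). The complexity of sequential prediction in dynamical systems. arXiv:2402.06614.

Singh, R., Palmer, N., Gifford, D., Berger, B., & Bar-Joseph, Z. (2005). Active learning for sampling in time-series experiments with application to gene expression analysis. *International Conference on Machine Learning*.

Tu, S., Frostig, R., & Soltanolkotabi, M. (2022). Learning from many trajectories. arXiv:2203.17193.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM, 27*, 1134–1142.
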